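# The Supremum-Norm Cost of Learning $g$ in Bayesian CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo and Ročková described Bayesian CART as a $g$-prior, where $g$ is the variance of the Gaussian step heights. With $g=n$ they obtained near-minimax contraction in the supremum norm and adaptive confidence bands. We show that both results can fail when $g$ is learned from the data. We work in their setting: one-dimensional Gaussian white noise, dyadic Galton–Watson trees, and Hölder smoothness $0<\alpha\le1$. Under a hyper-$g$ or half-Cauchy hyperprior, or empirical Bayes over $g\ge1/n$, the worst-case supremum-norm rate is $n^{-\rho}$ up to logarithmic factors, where
$$\rho=\max\Big\{\frac{\alpha}{3\alpha+2},\ \frac{\alpha(4\alpha+1)}{(2\alpha+1)(4\alpha+3)}\Big\}.$$
For Lipschitz functions this is $n^{-5/21}$ in place of $n^{-1/3}$, and a fixed inverse gamma hyperprior gives $n^{-2/7}$. The $L^2$ rate stays near-minimax. For $\alpha<1$, these choices make the median-tree band miss a fixed self-similar function along a subsequence, unless the band is widened by a power of $n$. We also find the exact exponent for inverse gamma hyperpriors of every scale $n^\gamma$, $|\gamma|\le1$. For the hyper-$g$ and half-Cauchy hyperpriors, no prior on grid partitions restores the minimax exponent.

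## 1. Introduction

Bayesian CART [5, 6] draws a random partition and gives its cells independent Gaussian heights. Contraction rates for this prior were first obtained in $L^2$-type losses [16]. Castillo and Ročková [3] then treated the supremum norm, which is the loss relevant to confidence bands. They proved that dyadic Bayesian CART contracts at the rate $(\log^2n/n)^{\alpha/(2\alpha+1)}$ over Hölder balls, without knowledge of $\alpha$, and built adaptive bands under self-similarity. Their results have been extended to spatially varying smoothness [15] and to density estimation [2].

A central observation of [3] is that independent $\mathcal N(0,g)$ heights induce a $g$-prior on the Haar coefficients. The authors set $g=n$ and remark that other choices might be used. A natural next step is to let the data choose. This is standard for $g$-priors in linear models, through empirical Bayes [8] or a hyperprior [13, 18]. Hyperpriors on the scale of the heights are also used for Bayesian forests [10, 14].

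This work determines how far the results of [3] extend in that direction. Keeping their tree prior, we find the exact supremum-norm exponent for a family of hyperpriors indexed by their behavior near $g=0$. An inverse gamma hyperprior of scale $n^\gamma$, $|\gamma|\le1$, retains the minimax exponent if and only if $\gamma\ge1/(2\alpha+1)$. With the hyper-$g$ prior, the half-Cauchy prior or empirical Bayes, the rate is slower even than the lower bound $n^{-\alpha/(2\alpha+2)}$ that [3] proves for flat trees. For $\alpha<1$, self-similarity does not remove the polynomial loss, and the bands of [3] lose their coverage.

Conflicts between likelihood-based tuning and local losses are known. Sieve priors can be suboptimal at a point [1], several hierarchical Gaussian priors fail to adapt spatially [15], and Lepski's method has been proposed as a substitute for a hyperprior [17]. Those priors have no local selection mechanism. Spike-and-slab priors [11] and tree priors have one, and the loss previously known for the Galton–Watson prior is logarithmic [3, Theorem 2]. It is also classical that a learned common variance can harm atypical coordinates [7], and that Gaussian tails overshrink large signals [4, 12]. For trees there is an additional feedback: the partition determines $g$, and $g$ determines where the partition can afford to split. To our knowledge, supremum-norm rates for Bayesian CART with a learned $g$ have not been obtained before.

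We observe
$$dX(t)=f_0(t)\,dt+n^{-1/2}\,dW(t),\qquad t\in[0,1],$$
where $W$ is a Brownian motion. For some $0<\alpha\le1$ and $M>0$, the function $f_0$ belongs to
$$\mathcal H^\alpha_M=\{f:\ \|f\|_\infty\le M,\ |f(x)-f(y)|\le M|x-y|^\alpha\text{ for all }x,y\}.$$

Section 2 defines the priors. Section 3 gives the rates and their consequences for bands, and Section 4 treats non-dyadic partitions. Section 5 is a discussion. The two main theorems are proved in Section 6, and the remaining results in the Appendix.

*Notation.* We write $\kappa=1/(2\alpha+1)$, $\ell=\log n$ and $\delta_0=n^{-\alpha\kappa}$. Note that $2\alpha\kappa=1-\kappa$ and $1/3\le\kappa<1$. The relation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on the fixed parameters of the class and the prior. The relation $x\preceq y$ means $x\lesssim\ell^Cy$. Throughout, $n$ is large enough.

## 2. Trees and Mixtures of $g$-priors

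### 2.1. Priors on trees

The nodes of a tree $\mathcal T$ are dyadic intervals. The root is $(0,1]$, a node of level $l$ has length $2^{-l}$, and its children are its two halves. We write $\mathcal T_{int}$ for the internal nodes and $\mathcal T_{ext}$ for the leaves.

Under the Galton–Watson prior $\Pi_{\mathbb T}$ of [3], nodes of level $l<L=\lfloor\log_2n\rfloor$ are split independently with probability $\Gamma^{-l}$. Nodes of level $L$ are not split. As in [3], we assume $\Gamma>2e^3$.

The root is always split. Splitting a leaf of level $1\le l<L$ multiplies the prior probability by a factor in $[\Gamma^{-l}/4,\,2\Gamma^{-l}]$.

### 2.2. The $g$-prior for trees

Given $\mathcal T$ and $g>0$, let $f=\sum_{I\in\mathcal T_{ext}}u_I\mathbb 1_I$, with $u_I$ independent $\mathcal N(0,g)$. This is the $g$-prior of [3, Section 2.3], written in terms of the heights.

For an interval $I$, let $\bar f_I$ be the average of $f_0$ over $I$, and put
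$$\bar X_I=\frac1{|I|}\int_IdX,\qquad Y_I=\sqrt{n|I|}\,\bar X_I,\qquad t_I=ng|I|.$$
Given $(\mathcal T,g,X)$, the heights are independent, with
$$u_I\sim\mathcal N\Big(\frac{t_I}{1+t_I}\bar X_I,\ \tau_I^2\Big),\qquad \tau_I^{-2}=n|I|+g^{-1}.\tag{1}$$
Integrating out $u_I$ gives the factor
$$m_g(I)=(1+t_I)^{-1/2}\exp\Big\{\frac{Y_I^2}2-\frac{Y_I^2}{2(1+t_I)}\Big\}.\tag{2}$$
For fixed $g$, the posterior $\Pi_g[\cdot\mid X]$ gives $\mathcal T$ the probability $W_g(\mathcal T)/\mathcal M(g)$, where
$$W_g(\mathcal T)=\Pi_{\mathbb T}(\mathcal T)\prod_{I\in\mathcal T_{ext}}m_g(I),\qquad \mathcal M(g)=\sum_{\mathcal T}W_g(\mathcal T).$$

### 2.3. Priors on $g$

We draw $g\sim\pi_n$, independently of $\mathcal T$. What matters is how strongly $\pi_n$ resists small values.

**Definition 1.** Let $-1\le\gamma\le1$ and $b=n^\gamma$. The hyperprior has *type $\gamma$* if, for some $A\ge1$ and all large $n$,
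$$\pi_n([x,2x])\ge n^{-A}e^{-Ab/x}\qquad(1/n\le x\le n),\tag{3}$$
$$\pi_n((0,x])\le n^Ae^{-b/(Ax)}\quad(x\ge1/n),\qquad \pi_n([x,\infty))\le n^Ax^{-1/A}\quad(x\ge1).\tag{4}$$

**Example 1.** The hyper-$g$ and hyper-$g/n$ priors [13] have densities proportional to $(1+g)^{-a/2}$ and $(1+g/n)^{-a/2}$, with $a>2$. Both have type $-1$, as does a half-Cauchy prior on $\sqrt g$. An inverse gamma prior with fixed shape and scale proportional to $n^\gamma$ has type $\gamma$. Thus a fixed conjugate prior has type $0$, and the Zellner–Siow prior [18] has type $1$.

We also consider the empirical Bayes posterior $\Pi_{\hat g}[\cdot\mid X]$, where $\hat g$ maximizes $\mathcal M$ over $[1/n,\infty)$. A *posterior of type $\gamma$* means a hierarchical posterior with a hyperprior of type $\gamma$ or, when $\gamma=-1$, this empirical Bayes posterior.

## 3. Inference with (Dyadic) Bayesian CART when $g$ is Learned

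### 3.1. Posterior supremum-norm convergence

Define
$$\theta=\max\Big[0,\ \min\Big\{\frac{1+\kappa}{3+\kappa},\ \frac{2\kappa}{2+\kappa},\ \frac{4\kappa-1-\gamma}{2+\kappa},\ \frac{1-\gamma}2,\ \kappa-\gamma\Big\}\Big],\qquad \varepsilon_n=n^{-\alpha\kappa(1-\theta)}.\tag{5}$$
Up to logarithms, $\varepsilon_n$ is the minimax rate for a sample of size $n^{1-\theta}$. Since $4\kappa-1\ge\kappa$, we have $\theta>0$ exactly when $\gamma<\kappa$.

**Theorem 1.** *Let $0<\alpha\le1$ and $M>0$, and let the posterior have type $\gamma\in[-1,1]$. There is $C>0$ such that*
$$\sup_{f_0\in\mathcal H_M^\alpha}E_{f_0}\Pi\big[\|f-f_0\|_\infty>\varepsilon_n\log^Cn\mid X\big]\to0.$$

For $\gamma\ge\kappa$ this rate is near-minimax. Our main result is that in every other case the polynomial loss does occur.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\gamma<1/(2\alpha+1)$. Then*
$$\inf_{f_0\in\mathcal H_M^\alpha}E_{f_0}\Pi\big[\|f-f_0\|_\infty\le\varepsilon_n/\log^7n\mid X\big]\to0.$$

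For $\gamma=-1$, only the first two terms in (5) matter, and $\varepsilon_n=n^{-\rho}$ with $\rho$ as in the abstract. Both expressions in the definition of $\rho$ are smaller than $\alpha/(2\alpha+2)$. The table lists some rate exponents.

| Prior | $\alpha=1$ | $\alpha=1/2$ |
|---|---|---|
| $g=n$ [3], or Zellner–Siow | $1/3$ | $1/4$ |
| Fixed inverse gamma | $2/7$ | $3/20$ |
| Hyper-$g$, hyper-$g/n$, half-Cauchy, empirical Bayes | $5/21$ | $3/20$ |
| Lower bound for flat trees [3, Theorem 5] | $1/4$ | $1/6$ |

The following informal picture guides both proofs. Suppose that most of the $N$ leaves are spent on a barely detectable ripple, which is possible for $N\le n^\kappa$. Their heights are of order $\sqrt{N/n}$, and they pull $g$ towards $N/n$.

Elsewhere, let $f_0$ climb to a height $h$. Each leaf there costs $\lambda=h^2/g$ in log prior density. The tree then behaves as if the sample size were $n/\lambda$, and it makes an error $d=(\lambda/n)^{\alpha\kappa}$. The climb takes at least of order $h/d$ leaves, and a Cantor staircase takes no more. So the ripple keeps $g$ small as long as $\lambda h/d+b/g\le N$. Optimizing over $N$ and $h$ gives (5).

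### 3.2. Confidence bands under self-similarity

Let $K_jf$ be the projection of $f$ on histograms of mesh $2^{-j}$. For fixed $j_0\ge1$ and $\epsilon_0>0$, put
$$\mathcal H_{SS}=\{f\in\mathcal H_M^\alpha:\ \|K_jf-f\|_\infty\ge\epsilon_02^{-j\alpha}\text{ for all }j\ge j_0\}.$$
Let $\psi_J$ be the $L^2$-normalized Haar function on $J$. The median tree $\mathcal T^*$ consists of the intervals $J$ with $\Pi[J\in\mathcal T_{int}\mid X]\ge1/2$. The band of [3] is $\mathcal C_n=\{f:\|f-\hat f\|_\infty\le\sigma_n\}$, where
$$\hat f=\int dX+\sum_{J\in\mathcal T^*}\Big(\int\psi_J\,dX\Big)\psi_J,\qquad \sigma_n=v_n\sqrt{\frac{\log n}n}\ \Big\|\sum_{J\in\mathcal T^*}|\psi_J|\Big\|_\infty.$$
For $g=n$, it covers uniformly over $\mathcal H_{SS}$ as soon as $v_n/\sqrt{\log n}\to\infty$ [3, Theorem 3].

**Theorem 3.** *Let $0<\alpha<1$ and $0<\epsilon_0\le M/64$, and let the posterior have type $\gamma<\kappa$. Put*
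$$\theta^*=\min\Big\{\frac{1+\kappa}{3+\kappa},\ \frac{3\kappa-1}{1+\kappa},\ \frac{1-\gamma}2,\ \kappa-\gamma\Big\}>0,\qquad \varepsilon_n^*=n^{-\alpha\kappa(1-\theta^*)},$$
*and let $v_n\le n^{\alpha\kappa\theta^*}/\log^7n$.*

1. *Theorems 1 and 2 hold with $\mathcal H_{SS}$ and $\varepsilon_n^*$ in place of $\mathcal H_M^\alpha$ and $\varepsilon_n$.*
2. *The band satisfies $\inf_{f_0\in\mathcal H_{SS}}P_{f_0}(f_0\in\mathcal C_n)\to0$.*
3. *There is a single $f_0\in\mathcal H_{SS}$ such that, along a subsequence,*
$$P_{f_0}(f_0\in\mathcal C_n)\to0\qquad\text{and}\qquad E_{f_0}\Pi\big[\|f-f_0\|_\infty\le\varepsilon_n^*/\log^7n\mid X\big]\to0.$$

For example, let $\alpha=1/2$ and $\gamma\le0$. Up to logarithms, the rate over $\mathcal H_{SS}$ is $n^{-1/6}$, and coverage requires $v_n\ge n^{1/12}$.

### 3.3. What remains optimal

The loss does not show in the $L^2$ rate.

**Proposition 1.** *A posterior of any type $\gamma\in[-1,1]$ contracts in $L^2$ at the rate $C\sqrt{\log n}\,n^{-\alpha/(2\alpha+1)}$, uniformly over $\mathcal H_M^\alpha$.*

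It can be avoided by keeping $g$ away from zero, or by using heavy tails as in [12].

**Proposition 2.** *In each case below, the posterior contracts in the supremum norm at the rate $C\log n\cdot n^{-\alpha/(2\alpha+1)}$, uniformly over $\mathcal H_M^\alpha$. This holds for every hyperprior or plug-in choice of $g$ within the stated range.*

1. *The heights are Gaussian and $1\le g\le n^B$, for a fixed $B$.*
2. *The heights are independent Cauchy with scale $\sqrt g$, with $1/n\le g\le n$ and $\Gamma\ge2^{11}$.*

## 4. Non-dyadic Bayesian CART

One might hope to repair the rate by changing the tree prior or by freeing the split points. Fix a deterministic grid of at most $n$ possible split points, and take any prior on the partitions of $(0,1]$ into intervals that this grid allows. Given the partition, draw $g$ from a law satisfying (3) with $\gamma=-1$. This law may depend on the partition, provided that $A$ does not. Give the cells independent $\mathcal N(0,g)$ heights.

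**Theorem 4.** *Let $0<\alpha\le1$ and $M>0$. For every such sequence of priors and every*
$$r>r_\alpha:=\frac{\alpha(3\alpha+1)}{6\alpha^2+6\alpha+1},$$
*we have $\inf_{f_0\in\mathcal H_M^\alpha}E_{f_0}\Pi[\|f-f_0\|_\infty\le n^{-r}\mid X]\to0$.*

Since $r_\alpha<\alpha/(2\alpha+1)$, a power of $n$ is always lost. For Lipschitz functions, $r_1=4/13$. The proof is uniform over partitions, so it also applies when the partition is selected using the data, or using $f_0$ itself.

## 5. Discussion

With a deterministic $g$, disjoint branches of a tree are fitted independently. A learned $g$ links them. It is essentially an average of squared heights over the leaves, so a region with many leaves and little amplitude can set the price of splitting everywhere else. Theorems 1 and 2 give the exact polynomial cost of this link.

Our results concern a single tree with heights centered at zero, in one-dimensional white noise. The unfavorable functions in Theorems 2 and 4 depend on $n$, while the one in part 3 of Theorem 3 does not. We have not optimized the logarithmic factors, and we do not claim that the exponent in Theorem 4 is sharp. The corresponding question for forests is left open.

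## 6. Proof of Theorems 1 and 2

Sections 6.1 and 6.2 describe the posterior for fixed $g$. Section 6.3 constrains the learned $g$, and Section 6.4 deduces Theorem 1. Sections 6.5 and 6.6 prove Theorem 2.

Put $\beta_J=\int f_0\psi_J$ and $Z_J=\sqrt n\int\psi_J\,dX$, and recall that $|\beta_J|\le M|J|^{\alpha+1/2}$. We work on the event $\mathcal A$ that, for all dyadic $J$ of level at most $L$,
$$|Y_J-\sqrt{n|J|}\,\bar f_J|\le\sqrt{2.5\,\ell},\qquad |Z_J-\sqrt n\beta_J|\le\sqrt{2.5\,\ell}.$$
A union bound gives $P_{f_0}(\mathcal A^c)\le8n^{-1/4}$. *With high probability* will mean with posterior probability $1-o(1)$, uniformly over $f_0\in\mathcal H_M^\alpha$ and over data in $\mathcal A$.

For a tree $\mathcal T$, write
$$N=|\mathcal T_{ext}|,\qquad V(\mathcal T)=\sum_{I\in\mathcal T_{ext}}Y_I^2,\qquad Q=\sum_{I\in\mathcal T_{ext}}\frac{Y_I^2}{1+t_I}.$$
If $J$ has children $J',J''$, then $Y_{J'}^2+Y_{J''}^2=Y_J^2+Z_J^2$. So splitting $J$ increases $V$ by $Z_J^2$. Using $1+t\le(1+t/2)^2$ in (2), we also get
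$$\frac{m_g(J')m_g(J'')}{m_g(J)}\le e^{D_J/2},\qquad D_J=\frac{t_J}{2+t_J}\Big(Z_J^2-\frac{Y_J^2}{1+t_J}\Big).\tag{6}$$

On $\mathcal A$, we have $Y_I^2\le t_I$ whenever $g\ge n$. Hence every $m_g(I)$ decreases in $g$ on $[n,\infty)$, and so does $\mathcal M$. Moreover,
$$W_{2n}(\mathcal T)\ge\Pi_{\mathbb T}(\mathcal T)\,e^{V(\mathcal T)/2}(4n)^{-N}.\tag{7}$$

### 6.1. Posterior probability of deep trees and of missing signal

A *cherry* is an internal node whose children are both leaves. Distinct cherries are disjoint, and every internal node contains one. The next lemma uses the pruning and extension maps of [3, Lemmas 1 and 2], keeping track of the dependence on $g$.

**Lemma 1.** *Fix $B\ge1$. Let $U$ be dyadic with $1/\ell\le|U|\le1/2$, and let $n^{1/3}\le K\le n^\kappa$. Suppose that $n\beta_J^2\le M^2$ for all $J\subset U$ with $|J|\le1/K$. Put $h_U=\max(\sup_U|f_0|,\sqrt{K/n})$. Under $\Pi_g[\cdot\mid X,\,U\in\mathcal T]$, the following hold with high probability, uniformly in $g>0$.*

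- *(a) Every internal node in $U$ is longer than $1/K$.*
- *(b) Every cherry $J\subset U$ with $|J|<1/\ell$ has $D_J>1$.*
- *(c) If $g\le n^B$, every $J\subset U$ with $n\beta_J^2\ge C\ell^2(1+h_U^2/g)$ is internal.*

*Proof.* Pruning a given cherry $J$ of level $l$ is an injective operation. By (6), $J$ is therefore a cherry with probability at most $2\Gamma^{-l}e^{D_J/2}$.

If $|J|\le1/K$, then $D_J\le Z_J^2\le2.6\,\ell$. Summing over these $J$ gives at most
$$2n^{1.3}\sum_{2^l\ge n^{1/3}}e^{-3l}\lesssim n^{1.3-1/\log2}\to0.$$
This proves (a). Summing over the $J$ with $|J|<1/\ell$ and $D_J\le1$ gives at most $2e^{1/2}\sum_{2^l>\ell}e^{-3l}\to0$. This proves (b).

An interval $J$ as in (c) has $|J|>1/K$. If it is not internal, it lies in a leaf. Split all nodes from that leaf down to $J$, including $J$. This map is at most $L$-to-one, and it increases $V$ by at least $Z_J^2\ge n\beta_J^2/2-2.5\,\ell$.

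There are at most $L+1$ new leaves. Each is longer than $1/(2K)$, so it satisfies
$$\frac{Y_I^2}{1+t_I}\le\frac{\bar X_I^2}g\lesssim\frac{\ell h_U^2}g.$$
Thus $Q$ increases by $O(\ell^2h_U^2/g)$. The tree prior and the factors $(1+t_I)^{-1/2}$ reduce $\log W_g$ by $O(\ell^2)$. For $C$ large, $J$ therefore fails to be internal with probability at most $n^{-2}$. A union bound proves (c). ∎

The lemma applies to both halves of $(0,1]$ with $K=n^\kappa$, and the conditioning is then void. We call $\mathcal T$ *regular* if (a)–(c) hold in both halves with this $K$.

### 6.2. Posterior concentration for fixed $g$

In Sections 6.2–6.4, put
$$h=\max(\|f_0\|_\infty,\delta_0),\qquad \bar g=\max(g,1/n),\qquad \delta=\Big(\frac{1+h^2/\bar g}n\Big)^{\alpha\kappa},\qquad d=\min(\delta,h).$$

**Lemma 2.** *Let $g\le n^B$. Every leaf of a regular tree satisfies*
$$|\bar X_I|\lesssim\ell\,|I|^\alpha\sqrt{1+t_I},\tag{8}$$
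$$\sup_{x\in I}|\bar X_I-f_0(x)|+\frac{|\bar X_I|}{1+t_I}\lesssim\ell d.\tag{9}$$
*Consequently, $\|f-f_0\|_\infty\lesssim\ell d$ with high probability, uniformly in $g\le n^B$.*

*Proof.* By (a), every node has $|I|>n^{-\kappa}/2$. Hence $|\bar X_I-\bar f_I|\le\sqrt{5\ell}\,\delta_0$ and $\delta_0\le2|I|^\alpha$.

If $|I|\ge1/(2\ell)$, then (8) follows from $|\bar X_I|\le M+1$. Otherwise, the parent of $I$ contains a cherry $J$ with $|J|\le2|I|<1/\ell$. By (b), $D_J>0$, so
$$|\bar X_J|\le\sqrt{1+t_J}\,\frac{|Z_J|}{\sqrt{n|J|}}\lesssim\sqrt\ell\,|I|^\alpha\sqrt{1+t_I}.$$
Since $|\bar X_I-\bar X_J|\lesssim\sqrt\ell\,|I|^\alpha$, this proves (8).

The left side of (9) is always $O(\sqrt\ell\,h)$. This suffices when $g<1/n$, because then $\delta\ge h^{2\alpha\kappa}\gtrsim h$. Let $g\ge1/n$. Expanding $f_0-\bar f_I$ in the Haar basis and using (c) gives
$$\sup_I|f_0-\bar f_I|\lesssim\sum_{l\ge0}\min\Big\{2^{l/2}\ell\sqrt{\frac{1+h^2/g}n},\ 2^{-l\alpha}\Big\}\lesssim\ell\delta.$$
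By (8) and the inequality $\min(x,y)\le x^\kappa y^{1-\kappa}$,
$$\frac{|\bar X_I|}{\sqrt{1+t_I}}\lesssim\ell\min\Big\{|I|^\alpha,\ \frac h{\sqrt{ng|I|}}\Big\}\le\ell\Big(\frac{h^2}{ng}\Big)^{\alpha\kappa}\le\ell\delta.$$
As $\delta_0\le d$, this proves (9). Finally, $\tau_I^2\le2\delta_0^2$ in (1). So with high probability all heights are within $O(\sqrt\ell\,\delta_0)$ of their posterior means. ∎

### 6.3. Posterior constraints on $g$

**Lemma 3.** *For a posterior of type $\gamma$, there is $B$ such that, with high probability, $g\le n^B$ and*
$$Q+\max_J\frac{Y_J^2}{1+t_J}+\frac b{\bar g}\lesssim\ell^2N.\tag{10}$$
*The maximum is over all dyadic intervals of level at most $L$.*

*Proof.* Consider first a hierarchical posterior. By monotonicity and (3),
$$\int\mathcal M\,d\pi_n\ge\mathcal M(2n)\,\pi_n([n,2n])\ge(en)^{-A}\mathcal M(2n).\tag{11}$$
By (4), the posterior probability of $g>n^B$ is at most $e^An^{2A-B/A}$. We take $B=3A^2$.

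Fix $J$. Let $\mathcal T^J$ be the smallest extension of $\mathcal T$ having $J$ as a node, and put $\Delta_J=V(\mathcal T^J)-V(\mathcal T)\ge0$. At most $L$ splits are added. So (2) and (7) give, for every $g$,
$$W_g(\mathcal T)\,e^{(Q+\Delta_J)/2}\le\Pi_{\mathbb T}(\mathcal T)\,e^{V(\mathcal T^J)/2}\le e^{C\ell^2N}W_{2n}(\mathcal T^J).$$
The map $\mathcal T\mapsto\mathcal T^J$ is at most $(L+1)$-to-one. Therefore
$$\sum_{\mathcal T}W_g(\mathcal T)\,e^{(Q+\Delta_J)/2-C\ell^2N}\le(L+1)\mathcal M(2n).\tag{12}$$

Let $\omega(g)=\exp\{b/(2A\bar g)\}$. By (4), $\pi_n(\omega\ge y)\le n^Ay^{-2}$ for $y>1$, so $\int\omega\,d\pi_n\le1+n^A$. By (11) and (12), the posterior expectation of $\omega(g)e^{(Q+\Delta_J)/2-C\ell^2N}$ is at most a fixed power of $n$. Markov's inequality and a union bound over at most $2n$ intervals show that, with high probability,
$$Q+\max_J\Delta_J+b/\bar g\lesssim\ell^2N.$$
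For empirical Bayes the same conclusion follows from (12), because $\hat g\le n$, $\mathcal M(\hat g)\ge\mathcal M(2n)$ and $b/\bar g\le1$.

It remains to check that $Y_J^2/(1+t_J)\le2(Q+\Delta_J)$. If $J$ is a node of $\mathcal T$, the leaves $I\subset J$ satisfy $t_I\le t_J$ and $\sum Y_I^2\ge Y_J^2$, which suffices. Otherwise $J$ lies in a leaf $I$, and
$$\Delta_J\ge n|J|(\bar X_J-\bar X_I)^2,\qquad Q\ge\frac{n|I|\bar X_I^2}{1+t_I}\ge\frac{n|J|\bar X_I^2}{1+t_J}.$$
The claim now follows from $\bar X_J^2\le2(\bar X_J-\bar X_I)^2+2\bar X_I^2$. ∎

### 6.4. Supremum-norm convergence rate

Fix $g\le n^B$ and a regular tree satisfying (10). Put $\lambda=nd^{2+1/\alpha}$, so that $d=(\lambda/n)^{\alpha\kappa}$. By Lemma 2, Theorem 1 follows once we show that $\lambda\preceq n^\theta$.

We may assume that $\lambda>\ell^3$. Then $h=\|f_0\|_\infty$. We claim that
$$\lambda\le\frac{2h^2}{\bar g},\qquad \lambda\preceq\frac{Nd}h,\qquad N\preceq n\bar g,\qquad N\le2n^\kappa,\qquad b\preceq N\bar g.\tag{13}$$
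The first inequality follows from $d\le\delta$, the fourth from (a), and the fifth from (10).

*The third inequality.* Let $N_0$ be the number of cherries shorter than $1/\ell$. Then $N\le1+L(N_0+\ell)$. If $N_0\le\ell$, we have $N\preceq1\le n\bar g$.

Otherwise $N\preceq N_0$. By (b), a short cherry has $Z_J^2>(2+t_J)/t_J$, so its two leaves contribute at least $2/t_J$ to $Q$. The cherries are disjoint, and the Cauchy–Schwarz inequality gives
$$Q\ge\frac2{ng}\sum_J\frac1{|J|}\ge\frac{2N_0^2}{ng}.$$
Together with (10), this gives $N\preceq ng$.

*The second inequality.* Let $\eta=C\ell d$ be the bound in (9). Suppose first that $h\ge16\eta$. Call a leaf *high* if it meets $\{|f_0|\ge h/2\}$. By (9), a high leaf has $|\bar X_I|\ge h/4$ and $t_I\ge1$. It therefore contributes at least $h^2/(32g)\ge\lambda/64$ to $Q$.

Since $\lambda>\ell^3$, (10) shows that some leaf is not high. By continuity, $|f_0|$ then takes every value in $[h/2,h]$. Its oscillation on a leaf is at most $2\eta$, so there are at least $h/(4\eta)$ high leaves. Hence $\lambda h/\eta\lesssim Q\preceq N$.

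Suppose next that $h<16\eta$. It is enough to prove $\lambda\preceq N$. Choose a dyadic $J$ whose closure contains a maximizer of $|f_0|$, with $|J|\asymp d^{1/\alpha}$ and $M|J|^\alpha\le d/2$. Then $|\bar f_J|\ge h/2$ and $n|J|h^2\gtrsim\lambda>\ell^3$. On $\mathcal A$, it follows that
$$\frac{Y_J^2}{1+t_J}\gtrsim\min\Big\{n|J|h^2,\ \frac{h^2}g\Big\}\gtrsim\lambda.$$
Now (10) completes the proof of (13).

We finally eliminate $N$, $\bar g$ and $h$, using $h\le M$. The first two inequalities in (13) give
$$\lambda^2\preceq dN/\bar g,\qquad \lambda^3\preceq d^2N^2/\bar g,\qquad \lambda\lesssim1/\bar g.$$
Combining these with the last three yields
$$\lambda^2\preceq nd,\qquad \lambda^3\preceq d^2n^{1+\kappa},\qquad b\lambda^3\preceq d^2n^{3\kappa},\qquad b\lambda^2\preceq n,\qquad b\lambda\preceq n^\kappa.\tag{14}$$
Substitute $d^2=(\lambda/n)^{1-\kappa}$ and $b=n^\gamma$. The five inequalities become $\lambda\preceq n^x$, where $x$ runs in order over the five terms of (5). This proves Theorem 1. ∎

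### 6.5. Ripples and staircases

We now choose $h,\lambda,d$ deterministically. Fix $0<\vartheta\le\theta$, and put $\lambda_*=n^\vartheta$ and $d_*=(\lambda_*/n)^{\alpha\kappa}$. Then $(\lambda_*,d_*)$ satisfies (14) with $\le$ in place of $\preceq$. Set
$$h=\min(1,\,d_*n^\kappa/\lambda_*),\qquad g_*=h^2/\lambda_*,\qquad K=\min(ng_*,\,n^\kappa).$$
These satisfy
$$\lambda_*h/d_*\le K,\qquad b\le Kg_*,\qquad K\ge n^{1/3}.\tag{15}$$
Indeed, if $h<1$, the second inequality of (14) gives $K=n^\kappa=\lambda_*h/d_*$, and the third gives $b\le Kg_*$. If $h=1$, then $\lambda_*/d_*\le n^\kappa$. In that case the first inequality gives $ng_*\ge\max(\lambda_*/d_*,\sqrt n)$, and the last two give $b\le Kg_*$.

Since $\vartheta<\kappa$, the ratio $h/d_*$ is a positive power of $n$. To leave room for logarithms, put
$$G=\ell^{12}g_*,\qquad \lambda=h^2/G,\qquad d=(\lambda/n)^{\alpha\kappa}.$$
Using (15) and $\alpha\kappa\le1/3$, we obtain
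$$\ell^{12}K/n\le G\le1,\qquad \lambda\ge\ell,\qquad d_*\ell^{-4}\le d\le d_*,\qquad \frac{\lambda h}d+\frac bG\le\frac{2K}{\ell^8}.\tag{16}$$

*The staircase.* Starting from $(0,1]$, retain dyadic intervals as follows. In passing from level $l$ to level $l+1$, keep both children of each retained interval if $\lceil\alpha(l+1)\rceil>\lceil\alpha l\rceil$, and only the left child otherwise. Let $F$ be the continuous distribution function that increases by $2^{-\lceil\alpha l\rceil}$ on each retained interval of level $l$ and is constant on the others. We set $F=0$ on $(-\infty,0]$. Then $|F(x)-F(y)|\le4|x-y|^\alpha$. Define
$$s_h(x)=\frac M{16}\min\{F(2x-1),\,h\}.$$
This function vanishes on $[0,1/2]$ and has Hölder constant at most $M/2$. It is nonconstant on at most $1+2h2^{\alpha l}$ intervals of level $l$.

*The ripple.* Extend $\phi(x)=F(\min\{4x,2-4x\})$ periodically from $[0,1]$. Let $q$ be the power of two in $[K/\ell^4,\,2K/\ell^4)$, and define
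$$w_n(x)=\ell^{3/2}\sqrt{q/n}\ \phi(qx).$$
Then $0\le w_n\le\sqrt{K/n}$. Its Hölder constant is
$$O\big(\ell^{-1/2}n^{-1/2}K^{\alpha+1/2}\big)=o(1).$$
So its Haar coefficients are $o(n^{-1/2})$ on intervals of length at most $1/K$. Since $\phi$ vanishes on $[1/2,1]$, the squared Haar coefficient on each period is $(\int_0^1\phi)^2\ell^3/n$.

### 6.6. Posterior probability of missing a step

We state the last lemma in a form that also serves for Theorem 3.

**Lemma 4.** *Let $f_0\in\mathcal H_M^\alpha$ equal $s_h$ on $(1/2,1]$. Let $U\subset(0,1/2]$ be dyadic, with $|U|\ge1/\ell$. Assume the following.*

- *(F1) On $U$ we have $|f_0|\le\sqrt{K/n}$, and $n\beta_J^2\le M^2$ for all $J\subset U$ with $|J|\le1/K$. At least $K/\ell^5$ intervals $J\subset U$ have $n\beta_J^2\gtrsim\ell^3$.*
- *(F2) Off $U$ we have $|f_0|\lesssim h$. For every $l$, $f_0$ is nonconstant on $O(\ell(1+h2^{\alpha l}))$ of the level-$l$ intervals disjoint from $U$.*
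- *(F3) Either $U=(0,1/2]$, or the sibling of $U$ contains an interval $J$ with $\beta_J^2\ge1/\ell$.*

*Then there is a deterministic dyadic interval $J_n$ on which the oscillation of $f_0$ is $\gtrsim d_*\ell^{-6}$, and such that $E_{f_0}\Pi[J_n\in\mathcal T_{int}\mid X]\to0$.*

*Proof.* Condition the tree prior on $U\in\mathcal T$. Given $g$, the parts inside and outside $U$ are then independent. Write $\mathcal M_{in}$ and $\mathcal M_{out}$ for their marginal likelihoods, so that
$$\mathcal M(g)\,\Pi_g[U\in\mathcal T\mid X]=\Pi_{\mathbb T}(U\in\mathcal T)\,\mathcal M_{in}(g)\,\mathcal M_{out}(g).\tag{17}$$
For $G\le g\le n$, the probability on the left is at least $1/2$. This follows from (F3) and Lemma 1(c) for the left half, whose threshold is $O(\ell^2/G)=o(n/\ell)$.

*Step 1: the ripple favors small $g$.* Let $100G\le g\le n$ and $G\le g'\le2G$. Apply Lemma 1 to $U$ and $K$, noting that $h_U^2=K/n\le g$. With conditional posterior probability at least $1/2$, the subtree at $U$ has at least $K/\ell^5$ leaves, all longer than $1/(2K)$.

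Such a leaf has $t_I':=ng'|I|\ge\ell^{12}K|I|\ge\ell^{12}/2$, and $Y_I^2\le2K|I|+5\ell\le t_I'$. By (2),
$$\frac{m_g(I)}{m_{g'}(I)}\le\sqrt{\frac{2eg'}g}\le\sqrt{\frac{4e}{100}}<e^{-1}.$$
Summing over these subtrees gives
$$\mathcal M_{in}(g)\le2e^{-K/\ell^5}\mathcal M_{in}(g').$$
Recall that $\mathcal M$ decreases on $[n,\infty)$. For a hierarchical posterior, (17) now yields
$$\Pi[g\ge100G\mid X]\le4e^{-K/\ell^5}\,\frac{\int\mathcal M_{out}(\min(g,n))\,d\pi_n(g)}{\int_{[G,2G]}\mathcal M_{out}(g)\,d\pi_n(g)}.\tag{18}$$

*Step 2: the staircase cannot compensate.* Divide both integrals in (18) by the likelihood of $f_0$ outside $U$. The numerator then has expectation one, so it is at most $n$ with probability at least $1-1/n$.

For the denominator we use the standard prior-mass bound [9]. If a measure gives mass $p$ to $\{u:n\|u-f_0\|_2^2\le R\}$, then its integrated likelihood ratio is at least $pe^{-R}$ with probability at least $1-e^{-R/8}$. Indeed, by Jensen's inequality its logarithm is at least $\log p-R/2+\xi$, with $\xi$ centered Gaussian of variance at most $R$.

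Split the strict ancestors of $U$. Also split every interval disjoint from $U$ that is longer than $d^{1/\alpha}$ and on which $f_0$ is nonconstant. By (F2), this tree has $O(\ell h/d)$ leaves outside $U$. Each of them satisfies
$$n\int_I(f_0-\bar f_I)^2\le M^2\lambda.$$
For $g\in[G,2G]$, the prior probability of these leaves, with all heights within $n^{-1/2}$ of $\bar f_I$, is at least
$$\exp\Big\{-C\,\frac{\ell h}d\Big(\ell+\frac{h^2}G\Big)\Big\}.$$
By (3) and (16), we may take $R\asymp K/\ell^7$ and $\log(1/p)\lesssim K/\ell^7$. Thus, with $P_{f_0}$-probability tending to one,
$$\Pi[g\ge100G\mid X]\le\exp\{-K/(2\ell^5)\}.\tag{19}$$

For empirical Bayes, apply (19) to the log-uniform hyperprior on $[1/n,2n]$, which has type $-1$. Trees have at most $n$ leaves, so (2) gives $\mathcal M(g)\ge e^{-1/2}\mathcal M(\hat g)$ for $\hat g\le g\le(1+1/n)\hat g$. This auxiliary posterior therefore gives $[\hat g,\infty)$ mass $\gtrsim1/(n\ell)$. By (19), $\hat g<100G$ with probability tending to one.

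*Step 3: a small $g$ prevents a split.* Choose $l$ with $2^{-\alpha l}\asymp d/\ell^2$. At this level the staircase rises in increments of order $d/\ell^2=o(h)$. So there is a level-$l$ interval $J_n$ on which $f_0\ge Mh/32$ and the oscillation of $f_0$ is of order $d/\ell^2\ge d_*\ell^{-6}$.

Let $g\le100G$, and suppose that $J_n$ is internal in a regular tree. A leaf $I\subset J_n$ has $|\bar X_I|\gtrsim h$, because $\sqrt\ell\,\delta_0=o(h)$. By (8),
$$h^2\lesssim\ell^2|J_n|^{2\alpha}+\ell^2G\,n|J_n|^{2\alpha+1}\lesssim d^2\ell^{-2}+G\lambda\,\ell^{-4}=o(h^2).$$
This is impossible. Trees are regular with high probability, so the lemma follows. ∎

To prove Theorem 2, take $\vartheta=\theta$, $U=(0,1/2]$ and $f_0=w_n\mathbb 1_U+s_h$. By Section 6.5, $f_0\in\mathcal H_M^\alpha$ and (F1)–(F3) hold. If $J_n$ is not internal, then $f$ is constant on $J_n$, and so
$$\|f-f_0\|_\infty\gtrsim d_*\ell^{-6}=\varepsilon_n\ell^{-6}.$$
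This proves Theorem 2. ∎

## Appendix: Remaining Proofs

### A.1. Proof of Theorem 3

*Part 1.* Every $f_0\in\mathcal H_{SS}$ has $\|f_0\|_\infty\ge\epsilon_02^{-j_0\alpha-1}$. In Section 6.4, (13) therefore gives the additional inequality $\lambda\preceq dn^\kappa$. Equivalently, $\lambda\preceq n^{(3\kappa-1)/(1+\kappa)}$. Together with (14), this proves the upper bound.

For the lower bound take $\vartheta=\theta^*$. Then $\lambda_*\le d_*n^\kappa$, and the first, fourth and fifth inequalities of (14) hold. Multiplying $\lambda_*\le d_*n^\kappa$ by the first gives the second. Multiplying its square by the fifth gives the third. So $\theta^*\le\theta$, and Section 6.5 applies with $h=1$.

For every $j\ge1$, $s_1$ increases by at least $(M/32)2^{-j\alpha}$ on some interval of level $j$. Hence $f_0=w_n\mathbb 1_{(0,1/2]}+s_1$ belongs to $\mathcal H_{SS}$, and Lemma 4 gives the lower bound.

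*Part 2.* Take the same $f_0$. By Lemma 4, with probability tending to one, neither $J_n$ nor any of its descendants is in $\mathcal T^*$. Then $\hat f$ is constant on $J_n$, so $\|\hat f-f_0\|_\infty\gtrsim\varepsilon_n^*\ell^{-6}$.

By Lemma 1(a), on $\mathcal A$ all intervals of $\mathcal T^*$ are longer than $n^{-\kappa}$. Hence
$$\sigma_n\lesssim v_n\sqrt\ell\,\delta_0\le\varepsilon_n^*\ell^{-13/2},$$
and the band misses $f_0$.

*Part 3.* Take $n_1$ large and $n_{i+1}=\lceil e^{n_i}\rceil$, so that $2^{i+1}\le\log n_i$. With $R_i=(2^{-i-1},2^{-i}]$, put
$$f_0=s_1+\sum_{i\ge1}w_{n_i}\mathbb 1_{R_i}.$$
The ripples are nonnegative, have disjoint supports and vanish at the endpoints of the $R_i$. The Hölder constant of their sum is therefore at most the largest of their constants, which is below $M/2$. So $f_0\in\mathcal H_{SS}$.

Let $n=n_i$, with $i\ge2$, and take $U=(0,2^{-i}]$. We check the hypotheses of Lemma 4.

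- The interval $R_i$ contains $q2^{-i-1}\ge K/\ell^5$ periods of $w_n$, and the later ripples have amplitude at most $1/n$. This gives (F1).
- The earlier ripples have at most $n_{i-1}\le\ell$ periods in total. Each period is nonconstant on $O(2^{\alpha l})$ intervals of level $l$. This gives (F2).
- The sibling of $U$ is $R_{i-1}$, whose periods have $\beta_J^2\ge1/n_{i-1}\ge1/\ell$. This gives (F3).

The arguments of parts 1 and 2 now apply along $(n_i)$. ∎

### A.2. Proof of Theorem 4

We may assume that $r_\alpha<r<\alpha\kappa$. Put $\varepsilon=n^{-r}$ and $\lambda=n\varepsilon^{2+1/\alpha}\ge1$. The condition $r>r_\alpha$ says that $\lambda^{3+1/\alpha}\varepsilon^{1/\alpha}$ is a negative power of $n$. So we can choose $\eta>0$ such that $h=n^\eta\lambda\varepsilon$ satisfies
$$nh^{2+1/\alpha}\le\varepsilon^{-1/\alpha}.\tag{20}$$
In particular, $h\to0$. Let
$$f_0(x)=\big(h-\tfrac M2x^\alpha\big)_++2\varepsilon\sin(2\pi x/p),\qquad p=C_0\varepsilon^{1/\alpha},$$
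with $C_0$ large enough that $f_0\in\mathcal H_M^\alpha$.

There are at most $n+1$ possible leftmost cells $I_0$. With probability tending to one, all of them satisfy $|\bar X_{I_0}-\bar f_{I_0}|\le\sqrt{3\ell/(n|I_0|)}$. We work on this event and condition on a partition with $N$ cells. We show that $E=\{\|f-f_0\|_\infty\le\varepsilon\}$ has posterior probability $o(1)$, uniformly in the partition.

On every interval of length $2p$, the function $f_0$ drops by at least $4\varepsilon$. So $E$ is empty unless all cells are shorter than $2p$. We assume that they are, and then $N\gtrsim\varepsilon^{-1/\alpha}$. By (1),
$$\Pi[E\mid g,X]\le1/\ell\qquad\text{if some cell has }\tau_I>\ell\varepsilon.\tag{21}$$

*Small $g$.* Let $g<\ell^4\varepsilon^2$. By (21), we may assume that $\tau_{I_0}\le\ell\varepsilon$. We have $t_{I_0}\lesssim\ell^4\lambda$ and $\bar f_{I_0}\ge h/2$. By (1), with $\xi$ standard normal,
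$$u_{I_0}-\bar f_{I_0}=-\frac{\bar f_{I_0}}{1+t_{I_0}}+\frac{t_{I_0}}{1+t_{I_0}}(\bar X_{I_0}-\bar f_{I_0})+\tau_{I_0}\xi.$$
The first term has absolute value $\gtrsim n^\eta\varepsilon/\ell^4$. The second has absolute value at most $\sqrt{3\ell}\,\tau_{I_0}$. On $E$ the sum has absolute value at most $\varepsilon$, which forces $|\xi|\gtrsim n^\eta/\ell^5$. Hence $\Pi[E\mid g,X]=o(1)$, uniformly over these $g$.

*Large $g$.* Let $g\ge\ell^4\varepsilon^2$. If some cell has $n|I|<1/(2\ell^2\varepsilon^2)$, then (21) applies to all such $g$.

Otherwise, $O(\ell^2n\varepsilon^2h^{1/\alpha})$ cells meet the support of $(h-\frac M2x^\alpha)_+$. On $E$, (20) then gives
$$S:=\sum_Iu_I^2\lesssim N\varepsilon^2+\ell^2\varepsilon^2\,nh^{2+1/\alpha}\lesssim\ell^2N\varepsilon^2.$$
So $S\le Nx$, where $x=\ell^3\varepsilon^2\in[1/n,1]$. Given the partition and the heights, $g$ is independent of the data, with law proportional to $g^{-N/2}e^{-S/(2g)}\pi_n(dg)$. By (3), the conditional probability of $g\ge\ell x$ is at most
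$$\frac{(\ell x)^{-N/2}}{(2x)^{-N/2}e^{-N/2}\,\pi_n([x,2x])}\le(2e/\ell)^{N/2}(en)^A\to0.$$
Thus $E\cap\{g\ge\ell^4\varepsilon^2\}$ also has posterior probability $o(1)$. ∎

### A.3. Proof of Propositions 1 and 2

*Proposition 1.* Let $\mathcal T_j$ be the flat tree with $2^j\in[n^\kappa,2n^\kappa)$ leaves. Let $\mathcal S$ be the space of histograms on it, and let $\hat u\in\mathcal S$ have heights $\bar X_I$. By Lemma 1(a), $f\in\mathcal S$ with high probability.

On $\mathcal S$, the likelihood equals $\exp\{V(\mathcal T_j)/2-n\|f-\hat u\|_2^2/2\}$. The normalizing constant is at least $\exp\{V(\mathcal T_j)/2-Cn^\kappa\ell\}$. This follows from (7), combined with (11) or with $\mathcal M(\hat g)\ge\mathcal M(2n)$. Hence $\|f-\hat u\|_2\lesssim\sqrt\ell\,\delta_0$ with high probability. On $\mathcal A$, we also have $\|\hat u-f_0\|_\infty\lesssim\sqrt\ell\,\delta_0$. ∎

*Proposition 2.* Part 1 is Lemma 2, since $\delta\lesssim\delta_0$ for $g\ge1$.

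In part 2, the factor (2) is replaced by $e^{Y_I^2/2}c_I$, where $c_I$ is the prior expectation of $\exp\{-n|I|(u_I-\bar X_I)^2/2\}$. On $\mathcal A$, the Cauchy density is $\gtrsim n^{-1/2}/\ell$ within $n^{-1/2}$ of $\bar X_I$. So $n^{-2}\le c_I\le1$.

The sum in the proof of Lemma 1(a) is now $O(n^{3.3-10/3})=o(1)$, because $\Gamma\ge2^{11}$. The extension used in Lemma 1(c) multiplies the posterior weight by at least $\exp(Z_J^2/2-C\ell^2)$. Thus, with high probability, all leaves are longer than $n^{-\kappa}/2$ and all $J$ with $n\beta_J^2\ge C'\ell^2$ are internal. As in Lemma 2, every leaf then has $\sup_I|\bar X_I-f_0|\lesssim\ell\delta_0$.

Finally, for each leaf, the event $n|I|(u_I-\bar X_I)^2>8\ell$ has posterior probability at most $n^{-4}/c_I\le n^{-2}$. All these bounds are uniform in $g\in[1/n,n]$, and a union bound over the leaves concludes the proof. ∎
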